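# Local Smoothness Is Necessary for Golden Ratio Primal–Dual Algorithms With Secant Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soe and Vetrivel (2026) analyse adaptive and accelerated golden ratio primal–dual algorithms for minimising $f(x)+g(Kx)+h(x)$ in finite dimension, assuming that $\nabla h$ is locally Lipschitz. We prove that this assumption cannot be weakened. Given the algorithmic constants and *any* convex differentiable $h$ that violates it, we construct a strongly convex $f$, a polyhedral $g$ and an operator $K$ for which the feasibility residual equals one at every iteration. This happens for an open set of primal starting points, with zero dual starting point. It happens for all primal step-sizes that grow at most geometrically and are bounded by a multiple of the inverse secant slope of $\nabla h$, with dual step-sizes tied to them as in these algorithms.

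Two further examples have elementary proximal maps. One uses the function $|s|^p$, for any $1<p<2$. The other is unconstrained and one-dimensional, allows any non-Lipschitz modulus of continuity, and covers Malitsky's aGRAAL, but requires a specially chosen starting point and a small initial step-size. Finally, we change the denominator of the local Lipschitz estimate and show that, for $K\neq0$, the non-accelerated method then converges for every convex differentiable $h$ whenever a saddle point exists.

## 1 Introduction

Let $\mathbb H_1$ and $\mathbb H_2$ be finite-dimensional real Hilbert spaces. We consider

$$
\min_{x\in\mathbb H_1}\ f(x)+g(Kx)+h(x),\tag{1.1}
$$

where $f$ and $g$ are proper, convex and lower semicontinuous (lsc), $K:\mathbb H_1\to\mathbb H_2$ is linear, and $h:\mathbb H_1\to\mathbb R$ is convex and differentiable. We call $h$ *locally smooth* if $\nabla h$ is Lipschitz on each compact set.

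Soe and Vetrivel [1] solve (1.1) for locally smooth $h$ without a linesearch. It is natural to expect that less regularity would suffice. Adaptive proximal gradient methods were also first analysed under local smoothness [7], and were later shown to converge, unchanged, for all locally Hölder gradients [8]. We show that the algorithms of [1] admit no such extension. The convergence theorem for their basic method has a converse, which holds for each individual function $h$.

## 2 Notation and preliminaries

We write $\varphi=(1+\sqrt5)/2$, and $\iota_C$ for the indicator function of a set $C$. The proximal operator is characterised by

$$
x=\operatorname{Prox}_{\tau f}(v)\iff (v-x)/\tau\in\partial f(x),
$$

and is always evaluated exactly. Since $h$ is convex and differentiable, $\nabla h$ is continuous. For standard facts on conjugates and subdifferentials, see [12].

### 2.1 Constrained form and saddle points

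Write (1.1) as the minimisation of $\Phi(x,w)=f(x)+h(x)+g(w)$ subject to $Kx=w$. The *feasibility residual* is $\|Kx-w\|$. A triple $(x^*,w^*,y^*)$ is a *saddle point* if

$$
-K^*y^*\in\partial f(x^*)+\nabla h(x^*),\qquad y^*\in\partial g(w^*),\qquad Kx^*=w^*.
$$

In that case,

$$
\mathbb J(x,w):=\Phi(x,w)-\Phi(x^*,w^*)+\langle y^*,Kx-w\rangle\ge0\qquad\forall (x,w).\tag{2.1}
$$

### 2.2 Segments of large curvature

For $P\ne Q$, let

$$
\operatorname{curv}(P,Q):=\frac{\langle\nabla h(P)-\nabla h(Q),P-Q\rangle}{\|P-Q\|^2}.
$$

For a unit vector $e$, define the closed convex cone $C_e=\{x:\langle x,e\rangle\ge0.9\|x\|\}$. Since $2(0.9)^2-1>0.6$, we have

$$
\langle x,x'\rangle\ge0.6\,\|x\|\|x'\|\qquad\forall x,x'\in C_e.\tag{2.2}
$$

The first lemma shows that a failure of local smoothness can always be detected along almost radial segments.

**Lemma 2.1.** *Suppose that $\nabla h$ is not Lipschitz on any neighbourhood of $0$. Then there is a unit vector $e$ with the following property. For all $r,\Lambda>0$, there are distinct $P,Q\in\operatorname{int}C_e$ such that $\|P\|\le r$, $P-Q\in C_e$ and $\operatorname{curv}(P,Q)>\Lambda$.*

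*Proof.* Let $\operatorname{lip}(x)\in[0,\infty]$ be the infimum of the Lipschitz constants of $\nabla h$ on balls centred at $x$. Suppose that $\operatorname{lip}\le M$ on a punctured ball about $0$. Then $\nabla h$ is $M$-Lipschitz on each segment in that ball which avoids $0$. By continuity it is $M$-Lipschitz on the whole ball, a contradiction. Hence there are nonzero $x^i\to0$ with $\operatorname{lip}(x^i)\to\infty$. Passing to a subsequence, let $x^i/\|x^i\|\to e$.

Fix a basis $u_1,\dots,u_d$ of unit vectors in $C_e$, and let $U$ be the matrix with these columns. For large $i$, choose an open ball $B\subset\operatorname{int}C_e$, centred at $x^i$, whose points have norm at most $r$.

Suppose that $\operatorname{curv}\le\Lambda$ on all segments of $B$ parallel to some $u_j$. On a smaller concentric ball, the Hessian $H$ of any sufficiently fine mollification of $h$ then satisfies $\langle Hu_j,u_j\rangle\le\Lambda$ for all $j$. Since $H\succeq0$,

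$$
\|H\|\le\|U^{-1}\|^2\operatorname{tr}(U^\top HU)\le d\Lambda\|U^{-1}\|^2.
$$

Passing to the limit gives $\operatorname{lip}(x^i)\le d\Lambda\|U^{-1}\|^2$, which is false for large $i$. So $B$ contains a segment parallel to some $u_j$ with curvature above $\Lambda$. Label its endpoints so that $P-Q$ is a positive multiple of $u_j$. ∎

**Lemma 2.2.** *Let $x_m,\dots,x_{m'}$ lie on the segment $[P,Q]$, with $x_m=P\neq Q=x_{m'}$. Then, for some $m<n\le m'$, we have $x_n\ne x_{n-1}$ and $\operatorname{curv}(x_n,x_{n-1})\ge\frac12\operatorname{curv}(P,Q)$.*

*Proof.* The nondegenerate segments $[x_{n-1},x_n]$ cover $[P,Q]$. A minimal subcover contains each point at most twice, so its total length is at most $2\|P-Q\|$. The derivative of $h$ along $[Q,P]$ is nondecreasing. Its increments over the subcover therefore sum to at least $\operatorname{curv}(P,Q)\|P-Q\|$. Comparing the two sums proves the claim. ∎

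## 3 Background and motivation

The golden ratio averaging step is due to Malitsky [2], and its primal–dual form to Chang and Yang [3]. All methods considered here follow one template.

> **Algorithm 1: Golden ratio primal–dual template for (1.1)**
>
> **Input.** $\psi>1$, $\tau_0>0$, $x_0=z_0\in\mathbb H_1$ and $y_0\in\mathbb H_2$. Put $q=1-1/\psi$.
>
> For $n=1,2,\dots$:
>
> **Step 1.** Compute $z_n=qx_{n-1}+z_{n-1}/\psi$ and
> $x_n=\operatorname{Prox}_{\tau_{n-1}f}\big(z_n-\tau_{n-1}K^*y_{n-1}-\tau_{n-1}\nabla h(x_{n-1})\big)$.
>
> **Step 2.** Select $\tau_n>0$ and $\sigma_n>0$.
>
> **Step 3.** Compute $w_n=\operatorname{Prox}_{g/\sigma_n}(y_{n-1}/\sigma_n+Kx_n)$ and $y_n=y_{n-1}+\sigma_n(Kx_n-w_n)$.

The adaptive methods use the secant slope

$$
L_n=\frac{\|\nabla h(x_n)-\nabla h(x_{n-1})\|}{\|x_n-x_{n-1}\|},
$$

with $L_n=0$ if $x_n=x_{n-1}$, as in the revised version of [1]. Several of them are instances of the rule

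$$
\tau_n=\min\left\{\rho\tau_{n-1},\ \frac{\alpha_n\alpha_{n-1}\psi\theta_{n-1}}{(L_n^2+\beta_n\psi\|K\|^2)\tau_{n-1}},\ \tau_{\max}\right\},\qquad \sigma_n=\beta_n\tau_n,\qquad\theta_n=\frac{\psi\tau_n}{\tau_{n-1}}.\tag{3.1}
$$

Here $\psi\le\varphi$, $\rho=\psi^{-1}+\psi^{-2}$, $0<\epsilon\le\alpha_n\le\frac12$ and $0<\theta_0\le\psi\rho$. The ratio is updated by $\beta_n=\beta_{n-1}(1+\gamma_n\tau_{n-1})$, where $\gamma_n\in[0,\gamma]$ is a function of $\tau_{n-1}$. The cases of interest are:

- PF-GRPDA [1, Algorithm 2], with $\alpha_n\le\frac13$, $\theta_0=1$, $\beta_n\equiv\beta$ and $\tau_{\max}=\infty$;
- its predecessor aEGRPDA [4], with $\alpha_n=\frac13$ and a finite cap;
- the accelerated methods [1, Algorithms 3 and 4], with $\gamma_n>0$;
- aGRAAL [2] applied to $f+h$, with $K=0$, $g=0$ and $\alpha_n=\frac12$.

The more recent AE-GRPDA [5], which builds on [6], allows $1<\psi<3$. For suitable $\rho>1$ and $c>0$, it takes

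$$
\tau_n=\min\left\{\rho\tau_{n-1},\ \frac{c}{L_n+\sqrt\beta\|K\|}\right\},\qquad\sigma_n=\beta\tau_n.\tag{3.2}
$$

Our main result uses only the following property.

**Definition 3.1.** Fix constants $\psi>1$, $\rho\ge1$, $\gamma\ge0$ and $c,\bar\tau,\beta_0>0$, and put $\Theta=\psi\rho$. A run of Algorithm 1 has *secant step-sizes* if $\tau_0\le\bar\tau$ and, for all $n\ge1$,

$$
\tau_n\le\rho\tau_{n-1},\qquad\tau_nL_n\le c,\qquad\sigma_n\le\beta_0\tau_n\exp\Big(\gamma\sum_{j<n}\tau_j\Big).\tag{3.3}
$$

Rule (3.2) clearly satisfies (3.3). So does (3.1), with $c=1$, because $\tau_n^2L_n^2\le\alpha_n\alpha_{n-1}\theta_n\theta_{n-1}$ and $\theta_n\le\psi\rho<2$. The definition also permits step-sizes that are random, or chosen with full knowledge of the problem.

The convergence results cited above assume local smoothness. The closest result without it is that of Oikonomidis et al. [8], who treat $f+h$ with locally Hölder $\nabla h$, using neither golden ratio averaging nor a dual variable. Linesearch methods have long been known to need less than Lipschitz continuity [9, 10]. On the negative side, Bojovic, Salzo and Pontil [11] show that AdaGrad can miss the standard Hölder rate on composite problems. In our examples convergence itself is lost.

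The contributions are organised as follows.

- In Section 4, for each $h$ that is not locally smooth and each choice of the constants in Definition 3.1, we construct one problem on which all secant step-sizes fail. This characterises the functions $h$ for which PF-GRPDA always converges.
- In Section 5, we give two examples with elementary proximal maps. The second applies to rules (3.1) and (3.2) with small $\tau_0$, and has $f=g=0$.
- In Section 6, we modify $L_n$ so that PF-GRPDA, with $K\ne0$, converges for every convex differentiable $h$ whenever a saddle point exists.

## 4 Necessity of local smoothness

Throughout this section, $h$ is not locally smooth. By compactness, there is a point near which $\nabla h$ is not Lipschitz. We translate this point to $0$, take $e$ from Lemma 2.1, and write $C=C_e$. Fix $\mu>0$ and the constants of Definition 3.1.

The idea is to make $f$ lead the iterates across a sequence of highly curved segments. Whenever the step-size becomes large relative to $\|z_n\|$, the iterates must cross one of these segments, and (3.3) cuts the step-size again. This forces $\sum\tau_n<\infty$, which limits how far the dual variable can travel.

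### 4.1 Construction of the primal function

Let $\eta(r)=\max_{\|x\|\le r}\|\nabla h(x)-\nabla h(0)\|$, so that $\eta(r)\to0$ as $r\to0$. Define

$$
S_2=\frac1{25\Theta^2\bar\tau},\qquad S_{k+1}=\frac{S_k}{24\Theta^3}\ \ (k\ge2),\qquad S_1=\max\big\{24\Theta^3S_2,\ 10(\mu+\eta(1/q))\big\},
$$

and put $t_k=4\Theta S_{k+1}$. Then $S_1>t_1>S_2>t_2>\cdots$.

Choose $1=A_0>A_1>\cdots>0$ such that

$$
\mu A_k+\eta(A_k/q)\le\frac{S_{k+1}}{10}\quad(k\ge0),\qquad A_k\le2^{-k}S_{k+2}\quad(k\ge1).\tag{4.1}
$$

By Lemma 2.1, we can successively choose $P_k,Q_k\in\operatorname{int}C$, for $k\geq1$, with

$$
\|P_k\|\le\frac{A_k}{10},\qquad\operatorname{curv}(P_k,Q_k)>\frac{2cS_k}{A_k},\qquad P_k-Q_k,\ \ Q_k-P_{k+1}\in C\setminus\{0\}.\tag{4.2}
$$

The last inclusion holds once $P_{k+1}$ is small enough, since $Q_k\in\operatorname{int}C$.

Consider the polygonal chain $P_1,Q_1,P_2,Q_2,\dots$, which tends to $0$. Its edge vectors lie in $C$. Hence it has finite length, and the norms of its vertices decrease. Give $[P_k,Q_k]$ the weight $t_k$, and $[Q_k,P_{k+1}]$ the weight $S_{k+1}$.

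Let $\mathcal V$ be the compact set consisting of the vertices and $0$. For $V\in\mathcal V$, let $b(V)$ be the weighted length of the chain from $V$ to $0$. Then $b$ is continuous on $\mathcal V$.

Let $f_0$ be the largest lsc convex function such that $f_0\le S_1\|\cdot\|$ on $C$ and $f_0\le b$ on $\mathcal V$. Since $\iota_C$ is one such function, we have $\operatorname{dom}f_0=C$, $f_0\ge0$ and $f_0(0)=0$. Finally, set

$$
f(x)=f_0(x)-\langle\nabla h(0),x\rangle+\frac\mu2\|x\|^2.\tag{4.3}
$$

**Lemma 4.1.** *Let $k\ge1$.*

1. *For all $x$, $f_0(x)\ge S_k(\langle e,x\rangle-\|P_k\|)$.*
2. *If $\xi\in\partial f_0(x)$ and $\|\xi\|<S_k$, then $\|x\|\le\|P_k\|$.*
3. *Suppose in addition that $\langle\xi,u\rangle>S_{k+1}$ for all unit vectors $u\in C$. Then $x\in[P_k,Q_k]$. Moreover, $x=P_k$ if $\langle\xi,P_k-Q_k\rangle>t_k\|P_k-Q_k\|$, and $x=Q_k$ if the reverse strict inequality holds.*

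*Proof.* For $\|\xi\|\le S_1$, the conjugate of $f_0$ is

$$
f_0^*(\xi)=\max_{V\in\mathcal V}\{\langle\xi,V\rangle-b(V)\}.
$$

If $\|\xi\|<S_1$, then $\xi\in\partial f_0(x)$ exactly when $x$ lies in the convex hull of the maximisers. Passing from a vertex $V$ to the next vertex $V'$, along an edge of weight $t$, changes the maximand by

$$
t\|V-V'\|-\langle\xi,V-V'\rangle.\tag{4.4}
$$

The edges before $P_k$ have weight at least $S_k$. If $\|\xi\|\le S_k$, the maximum is therefore attained at or after $P_k$. In particular, $f_0^*(S_ke)\le S_k\|P_k\|$, which gives assertion 1. If $\|\xi\|<S_k$, every maximiser lies at or after $P_k$, which gives assertion 2.

The edges after $Q_k$ have weight at most $S_{k+1}$. Under the additional hypothesis, (4.4) is negative on each of them, so only $P_k$ and $Q_k$ can be maximisers. Applying (4.4) to $[P_k,Q_k]$ proves assertion 3. ∎

### 4.2 Summability of the step-sizes

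In the next two lemmas, we consider a run with secant step-sizes, with $f$ given by (4.3), and with

$$
x_0\in X_0:=\{x\in C:\tfrac12\le\|x\|\le1\}.
$$

We assume that $K^*y_n=0$ for $0\le n<M$, and consider indices $1\le n\le M$. Put

$$
a_n=\|z_n\|,\qquad\lambda_n=\frac{a_n}{\tau_{n-1}},\qquad v_n=\nabla h(x_{n-1})-\nabla h(0).
$$

All $x_n$ and $z_n$ lie in $C$. Hence (2.2) and Step 1 give

$$
a_n\ge q\|x_{n-1}\|,\qquad a_{n+1}\ge a_n/\psi>0,\qquad\lambda_{n+1}\ge\lambda_n/\Theta.\tag{4.5}
$$

The proximal step reads

$$
\xi_n:=\frac{z_n}{\tau_{n-1}}-v_n-\Big(\frac1{\tau_{n-1}}+\mu\Big)x_n\in\partial f_0(x_n).\tag{4.6}
$$

In particular, $\langle\xi_n,x_n\rangle\ge f_0(x_n)\ge0$. Adding a positive multiple of $x_n$ to $\xi_n$ thus cannot reduce its norm, so

$$
\|\xi_n\|\le\lambda_n+\|v_n\|.\tag{4.7}
$$

Finally, (4.1) and (4.5) yield

$$
a_n\le A_{k-1}\quad\Longrightarrow\quad\|v_n\|\le S_k/10.\tag{4.8}
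$$

**Lemma 4.2.** *The sequence $(a_n)$ is decreasing, and $\|x_n\|\le a_n\le1$. If $A_k<a_n\le A_{k-1}$, then*

$$
a_n-a_{n+1}\ge\frac q2\,\tau_{n-1}\min\{\lambda_n,S_k\}.\tag{4.9}
$$

*Proof.* Suppose that $A_k<a_n\le A_{k-1}$. If $\|x_n\|\le a_n/2$, then $a_n-\|x_n\|\ge\tau_{n-1}\lambda_n/2$.

Otherwise $\|P_k\|\le\|x_n\|/5$. By Lemma 4.1(1), (4.6) and (4.8),

$$
0.7S_k\|x_n\|\le f_0(x_n)\le\langle\xi_n,x_n\rangle\le\Big(\frac{a_n-\|x_n\|}{\tau_{n-1}}+\frac{S_k}{10}\Big)\|x_n\|.
$$

Hence $a_n-\|x_n\|\ge\tau_{n-1}S_k/2$.

In both cases, (4.9) follows from $a_n-a_{n+1}\ge q(a_n-\|x_n\|)$. Since $a_1\le A_0$ and $A_k\to0$, induction on $n$ completes the proof. ∎

**Lemma 4.3.** *If $a_n>A_k$, where $k\ge1$, then $\lambda_n\ge3S_{k+1}$. Consequently,*

$$
\sum_{n=0}^{M-1}\tau_n\le T:=\frac2q\big(25\Theta^2\bar\tau+1\big).\tag{4.10}
$$

*Proof.* We use induction on $k$. Suppose that the assertion fails for $k$, and let $N$ be the first index with $a_N>A_k$ and $\lambda_N<3S_{k+1}$. By Lemma 4.2, all $n<N$ satisfy $a_n>A_k$, and hence $\lambda_n\ge3S_{k+1}$.

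We have $\lambda_1\ge1/(2\bar\tau)>3\Theta t_k$. Let $m<N$ be the last index with $\lambda_m>3t_k$. By (4.5), $\lambda_m\le3\Theta t_k$, so $m\ge2$. Using (4.5) again,

$$
\lambda_j\le3\Theta^2t_k\le S_k/2\qquad(m-1\le j\le N).\tag{4.11}
$$

For these $j$ we have $a_j\le A_{k-1}$. This follows from Lemma 4.2 if $k=1$, and from the induction hypothesis otherwise. Now (4.7), (4.8) and Lemma 4.1(2) give

$$
\|\xi_j\|<S_k,\qquad\|x_j\|\le\|P_k\|\qquad(m-1\le j\le N).
$$

Let $m\le n<N$. By (4.6), (4.1) and (4.2),

$$
\Big\|\xi_n-\frac{z_n}{\tau_{n-1}}\Big\|\le\frac{\|P_k\|}{\tau_{n-1}}+\mu\|P_k\|+\eta(\|P_k\|)\le\frac{\lambda_n}{10}+\frac{S_{k+1}}{10}\le\frac{\lambda_n}5.
$$

Together with (2.2), this gives

$$
0.4\lambda_n\le\langle\xi_n,u\rangle\le1.2\lambda_n\qquad\text{for all unit vectors }u\in C.
$$

Lemma 4.1(3) now has three consequences:

- $x_n\in[P_k,Q_k]$ for $m\le n<N$, since $0.4\lambda_n>S_{k+1}$;
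- $x_m=P_k$, since $0.4\lambda_m>t_k$;
- $x_{N-1}=Q_k$, since $1.2\lambda_{N-1}\le1.2\Theta\lambda_N<3.6\Theta S_{k+1}<t_k$.

By Lemma 2.2 and (4.2), there is $n\in(m,N-1]$ with $L_n>cS_k/A_k$. The secant condition gives $\tau_n<A_k/S_k$. Therefore $\lambda_{n+1}=a_{n+1}/\tau_n>S_k$, which contradicts (4.11). This proves the first assertion.

By (4.9), the sum of $\tau_{n-1}$ over all $n$ with $A_k<a_n\le A_{k-1}$ is at most $2A_{k-1}/(qS_{k+1})$. Summing over $k$ and using (4.1), we obtain the bound $\frac2q(S_2^{-1}+1)=T$. ∎

### 4.3 Failure of convergence

**Theorem 4.1.** *Let $h$ be convex and differentiable, but not locally smooth. Fix $\mu>0$ and the constants of Definition 3.1. There exist a $\mu$-strongly convex $f$, a polyhedral convex $g$ on $\mathbb R^2$, an operator $K$ with $\|K\|=1$, and a set $X_0\subset\operatorname{dom}f$ with nonempty interior, such that the following holds.*

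*Problem (1.1) has a saddle point and a unique solution $x^*$. Every run with secant step-sizes, $x_0\in X_0$ and $y_0=0$ satisfies*

$$
\sum_{n\ge0}\tau_n\le T,\qquad Kx_n-w_n=(0,-1),\qquad\|x_n-x^*\|\ge1\qquad\forall n\ge1.
$$

*The last two relations also hold for every convex combination of the pairs $(x_n,w_n)$.*

*Proof.* Take $f$ and $X_0$ as above, and fix $Y>\beta_0\rho T\exp(\gamma T)$. Define

$$
Kx=(\langle e,x\rangle,0),\qquad W=\{w:w^{(2)}\le1,\ w^{(1)}+2w^{(2)}\ge2\},\qquad g(w)=\iota_W(w)-Yw^{(2)}.
$$

Problem (1.1) is then the minimisation of $f+h$ subject to $\langle e,x\rangle\ge2$. Strong convexity gives a unique solution. Since $3e\in\operatorname{int}C$ and $K(3e)\in\operatorname{int}W$, a saddle point exists.

We show by induction that $y_n=\big(0,-\sum_{j=1}^n\sigma_j\big)$. Suppose that this holds for $n<M$. Then $K^*y_n=0$ for $n<M$, so (4.10) and (3.3) give

$$
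\sum_{j=1}^M\sigma_j\le\beta_0\rho T\exp(\gamma T)<Y.
$$

The point $w_M$ is the projection onto $W$ of

$$
\Big(\langle e,x_M\rangle,\ \frac{Y-\sum_{j=1}^{M-1}\sigma_j}{\sigma_M}\Big).
$$

The first coordinate is nonnegative and the second exceeds $1$. The projection onto the half-plane $\{w^{(2)}\le1\}$ is therefore $(\langle e,x_M\rangle,1)$, and this point belongs to $W$. It must equal $w_M$. Thus $Kx_M-w_M=(0,-1)$, which completes the induction.

Finally, $\|x_n\|\le1$ by Lemma 4.2, whereas $\|x^*\|\ge2$. The assertions about convex combinations follow at once. ∎

**Corollary 4.1.** *Fix admissible parameters of PF-GRPDA, and let $h$ be convex and differentiable. The following are equivalent.*

1. *The function $h$ is locally smooth.*
2. *For all $\mathbb H_2$, $f$, $g$ and $K\ne0$ such that a saddle point exists, and all starting points, the iterates $(x_n,y_n)$ converge to the primal and dual components of a saddle point.*

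*Proof.* The implication from 1 to 2 is [1, Theorem 4.1]; see also Remark 6.1. The converse follows from Theorem 4.1. ∎

**Remark 4.1.** Theorem 4.1 also covers both accelerated algorithms of [1]. The function $f$ has any prescribed strong convexity modulus, and $h$ is allowed to be strongly convex. Their $\mathcal O(1/N^2)$ feasibility estimates therefore have no counterpart, at any rate, for an $h$ that is not locally smooth.

## 5 Examples with elementary proximal maps

The function $f$ in Section 4 is tailored to $h$, and we give no closed form for its proximal map. We now show that failure also occurs when the nonsmooth terms are elementary.

### 5.1 A power function on the nonnegative orthant

Let $1<p<2$ and $Y>0$, and consider

$$
\min_{u\ge0,\ s\ge0}\ Yu+\frac{|s|^p}p\qquad\text{subject to}\quad u=1.\tag{5.1}
$$

Here $h$ is the displayed objective, $f=\iota_{\mathbb R^2_+}$, $K(u,s)=u$ and $g=\iota_{\{1\}}$. The solution is $(1,0)$, with multiplier $-Y$.

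**Theorem 5.1.** *Fix the constants of Definition 3.1, and let*

$$
T_p=\frac{4\Theta}{(2-p)q}\max\Big\{1,\bar\tau,\frac{c\psi}{p-1}\Big\},\qquad Y>\beta_0T_p\exp(\gamma T_p).
$$

*Every run on (5.1) with secant step-sizes, $y_0=0$ and $x_0=(0,s_0)$, where $0<s_0\le1$, satisfies $u_n=0$ for all $n$.*

*Proof.* Put $\kappa=2-p$. Let $a_n$ be the second coordinate of $z_n$, and let $\delta_n=a_n-s_n$. Step 1 gives

$$
a_{n+1}=a_n-q\delta_n,\qquad s_{n+1}=[a_{n+1}-\tau_ns_n^{p-1}]_+.
$$

Hence $0\le s_n\le a_{n+1}\le a_n$ and $a_{n+1}\ge a_n/\psi>0$. Suppose that $u_0=\dots=u_M=0$. We bound $R_n:=\tau_n/a_n^\kappa$ for $n\le M$.

We always have $R_n\le\Theta R_{n-1}$. If $s_n\ne s_{n-1}$, then $L_n\ge(p-1)a_{n-1}^{-\kappa}$, and so $R_n\le c\psi/(p-1)$.

Suppose instead that $s_{n-1}=s_n=s_{n+1}=s$. Then $s>0$, because $s_n=0$ would imply $s_{n+1}=a_{n+1}>0$. Thus

$$
\tau_ns^{p-1}=\delta_{n+1}=\delta_n/\psi=\tau_{n-1}s^{p-1}/\psi,
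$$

which gives $R_n\le R_{n-1}$.

Given $n\le M$, apply these facts from the last index $j\le n$ for which $j=0$ or $s_j\ne s_{j-1}$. We obtain

$$
R_n\le\bar R:=\Theta\max\{1,\ R_0,\ c\psi/(p-1)\}.
$$

Next we show that

$$
\delta_n+\delta_{n+1}\ge\frac{\tau_na_n^{1-\kappa}}{2\bar R}\qquad(n\le M).\tag{5.2}
$$

The right-hand side is at most $a_n/2$, so (5.2) holds if $\delta_n\ge a_n/2$. Otherwise $a_{n+1}\ge s_n>a_n/2$, and (5.2) follows from $\delta_{n+1}=\min\{a_{n+1},\tau_ns_n^{p-1}\}$.

By concavity and (5.2),

$$
a_n^\kappa-a_{n+2}^\kappa\ge\kappa a_n^{\kappa-1}q(\delta_n+\delta_{n+1})\ge\frac{\kappa q\,\tau_n}{2\bar R}.
$$

Summing yields $\sum_{n=0}^M\tau_n\le4\bar Rs_0^\kappa/(\kappa q)\le T_p$. Hence $y_M=-\sum_{n=1}^M\sigma_n>-Y$, and $u_{M+1}=[-\tau_M(y_M+Y)]_+=0$. The result follows by induction. ∎

### 5.2 An unconstrained example

In the preceding examples, the dual variable stalls. The averaging step creates a second obstruction. If $\tau_n\approx\tau_{n-1}/\psi$, then $x_n$ can remain almost stationary while $z_n$ approaches it, even though the gradient stays away from zero.

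**Theorem 5.2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. Take $\mathbb H_1=\mathbb R$, $f=g=0$, $y_0=0$ and any $K$. Use rule (3.1) or (3.2), with all parameters other than $\tau_0$ prescribed.*

*For every sufficiently small $\tau_0$, there are a differentiable $1$-strongly convex $h$ and a point $x_0$ such that:*

1. *$|h'(x+t)-h'(x)|\le\omega(t)$ for all sufficiently small $t>0$, uniformly in $x$;*
2. *$x_n\downarrow0$, although $h'(0)\ge1/(2\Theta)$.*

*Proof.* We prescribe the iterates first, and then construct $h'$. Put $\zeta=\min\{1,(\psi-1)/2\}$, $\Lambda_n=c\psi^n/\tau_0$ and $\ell_1=\tau_0$. For $n\ge2$, choose $\ell_n>0$ so small that

$$
\sum_{n\ge2}\psi^{n-1}\ell_n\le\zeta\tau_0,\qquad\sum_{n\ge2}\Lambda_n\ell_n\le\frac1{2\Theta},\qquad\Lambda_nt\le2^{-n}\omega(t)\quad(0<t\le\ell_n).\tag{5.3}
$$

Set $x_n=\sum_{j>n}\ell_j$ and $D_n=z_n-x_n$. Then $D_1=\tau_0$ and $D_{n+1}=D_n/\psi+\ell_{n+1}$, so

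$$
\tau_0\psi^{-n}\le D_{n+1}\le(1+\zeta)\tau_0\psi^{-n}.\tag{5.4}
$$

The sequence $(x_n)$ is generated by the algorithm if the values $m_n=h'(x_n)$ satisfy $\tau_nm_n=D_{n+1}$.

Start with $m_0=1$, and suppose that $m_0,\dots,m_{n-1}\in[1/(2\Theta),1]$ have been chosen to satisfy this equation. Then $\tau_j\le4\Theta\tau_0\psi^{-j}$ for $j<n$. Given these earlier step-sizes, the rule defines $\tau_n=\mathcal T_n(L_n)$, where $\mathcal T_n$ is continuous.

If $\tau_0$ is small enough, independently of $n$, then $\mathcal T_n(1)=\rho\tau_{n-1}$. This is clear for (3.2). For (3.1), we have $\beta_n\le\beta_0\exp(4\gamma\Theta\tau_0/q)$ and $\theta_{n-1}/\tau_{n-1}=\psi/\tau_{n-2}$, where $\tau_{-1}:=\psi\tau_0/\theta_0$. Hence the second candidate tends to infinity as $\tau_0\to0$, uniformly in $n$.

Require also that $1-2\Theta\tau_0>(1+\zeta)/\psi$. Since $\ell_n\le\tau_0$, (5.4) gives

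$$
\mathcal T_n(1)(m_{n-1}-\ell_n)\ge D_n(1-2\Theta\tau_0)>D_{n+1}.
$$

The function $L\mapsto\mathcal T_n(L)(m_{n-1}-L\ell_n)$ vanishes at $L=m_{n-1}/\ell_n$. By continuity, it equals $D_{n+1}$ at some $L_n\in(1,m_{n-1}/\ell_n)$. Put $m_n=m_{n-1}-L_n\ell_n$.

As $0<m_n\le1$, we have $\tau_n\ge\tau_0\psi^{-n}$, and hence $L_n\le c/\tau_n\le\Lambda_n$. Moreover, $m_1=D_2/\tau_1\ge1/\Theta$. By (5.3), $m_n\ge1/(2\Theta)$, which closes the induction.

Let $h'$ interpolate the values $m_n$ linearly, put $h'(0)=\lim m_n$, and extend $h'$ with slope $1$ outside $[0,x_0]$. All slopes are at least $1$, so $h$ is $1$-strongly convex, and assertion 2 holds. Finally,

$$
h'(x+t)-h'(x)\le L_1t+\sum_{n\ge2}\Lambda_n\min\{t,\ell_n\}\le L_1t+\tfrac12\omega(t),
$$

which is at most $\omega(t)$ for small $t$. ∎

**Remark 5.1.** The theorem includes aGRAAL as initialised in [2]. Choose its auxiliary starting point to the right of $x_0$ and its initial step-size small. Its first update then selects the growth branch, which gives (3.1) with $\theta_0=\psi\rho$. Taking $\omega(t)=t\log(1/t)$ near $0$ produces a gradient that is locally Hölder of every order below one. The methods of [8] converge on this function, while this run of aGRAAL converges to a non-solution.

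## 6 A step-size rule for differentiable functions

By Theorem 4.1, a version of Algorithm 1 that always converges must violate (3.3). We relax the condition $\tau_nL_n\le c$ by enlarging the denominator of $L_n$.

> **Algorithm 2: PF-GRPDA with a modified local estimate**
>
> **Input.** $\psi\in(1,\varphi]$, $\rho=\psi^{-1}+\psi^{-2}$, $\beta,\tau_0>0$, $\theta_0=1$ and $0<\epsilon\le\alpha_n\le\frac13$. Put $y_{-1}=y_0$.
>
> Run Algorithm 1 with the following Step 2, where $0/0=0$:
>
> $$\Delta_n^2=\|x_n-x_{n-1}\|^2+\|z_n-x_{n-1}\|^2+\frac{\|y_{n-1}-y_{n-2}\|^2}{4\beta},\qquad\widetilde L_n=\frac{\|\nabla h(x_n)-\nabla h(x_{n-1})\|}{\Delta_n},$$
>
> $$\tau_n=\min\left\{\rho\tau_{n-1},\ \frac{\alpha_n\alpha_{n-1}\psi\theta_{n-1}}{(\widetilde L_n^2+\beta\psi\|K\|^2)\tau_{n-1}}\right\},\qquad\sigma_n=\beta\tau_n,\qquad\theta_n=\frac{\psi\tau_n}{\tau_{n-1}}.$$

No additional gradient, proximal or operator evaluation is needed. A dual displacement already appears in the denominator when aGRAAL is applied in the product space [2]. Theorem 5.2 shows that this term alone is insufficient, since the dual variable is constant there.

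The next lemma follows the calculations of [2] and [1, Lemma 4.1]. The terms left over in those calculations absorb the additions to the denominator.

**Lemma 6.1.** *Let $(x^*,w^*,y^*)$ be a saddle point. For the iterates of Algorithm 2, define*

$$
E_n=\frac1q\|z_{n+1}-x^*\|^2+\frac1\beta\|y_{n-1}-y^*\|^2+\alpha_{n-1}\theta_{n-1}\Delta_n^2.
$$

*Then, for all $n\ge1$,*

$$
E_{n+1}+\frac{2\theta_n}3\|z_{n+1}-x_n\|^2+\frac1{6\beta}\|y_n-y_{n-1}\|^2\le E_n.\tag{6.1}
$$

*Proof.* Write $d_n=x_n-x_{n-1}$, $H_n=\nabla h(x_n)-\nabla h(x_{n-1})$, $r_n=Kx_n-w_n$ and $G_n=(z_n-x_n)/\tau_{n-1}$. The proximal steps give

$$
G_n-K^*y_{n-1}-\nabla h(x_{n-1})\in\partial f(x_n),\qquad y_n\in\partial g(w_n).\tag{6.2}
$$

Add the subgradient upper bounds for $f(x_{n+1})-f(x^*)$, $f(x_n)-f(x_{n+1})$, $h(x_n)-h(x^*)$ and $g(w_n)-g(w^*)$. With (2.1), this yields

$$
0\le\mathbb J(x_n,w_n)\le\langle G_{n+1},x_{n+1}-x^*\rangle-\langle G_n,d_{n+1}\rangle-\langle y_n-y^*,r_n\rangle-\langle H_n+K^*(y_n-y_{n-1}),d_{n+1}\rangle.
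$$

Multiply by $2\tau_n$, and use $\tau_nG_n=\theta_n(z_{n+1}-x_n)$ and $\tau_nr_n=(y_n-y_{n-1})/\beta$. Expand the first three inner products into squares, and substitute

$$
\|x_{n+1}-x^*\|^2=\tfrac1q\|z_{n+2}-x^*\|^2-\big(\tfrac1q-1\big)\|z_{n+1}-x^*\|^2+\tfrac1\psi\|z_{n+1}-x_{n+1}\|^2.
$$

The term $\|z_{n+1}-x_{n+1}\|^2$ has coefficient $\theta_n-1-1/\psi\le0$ and can be dropped. With $V_n=E_n-\alpha_{n-1}\theta_{n-1}\Delta_n^2$, we obtain

$$
V_{n+1}+\theta_n\big(\|z_{n+1}-x_n\|^2+\|d_{n+1}\|^2\big)+\frac{\|y_n-y_{n-1}\|^2}\beta\le V_n+2\tau_n\big(\widetilde L_n\Delta_n+\|K\|\|y_n-y_{n-1}\|\big)\|d_{n+1}\|.
$$

The step-size rule gives $\tau_n^2(\widetilde L_n^2+\beta\psi\|K\|^2)\le\alpha_n\alpha_{n-1}\theta_n\theta_{n-1}$. By the Cauchy–Schwarz and Young inequalities, the last term above is at most

$$
\alpha_n\theta_n\|d_{n+1}\|^2+\alpha_{n-1}\theta_{n-1}\Big(\Delta_n^2+\frac{\|y_n-y_{n-1}\|^2}{\beta\psi}\Big).
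$$

Adding $\alpha_n\theta_n\Delta_{n+1}^2$ to both sides shows that $E_n-E_{n+1}$ is at least

$$
(1-\alpha_n)\theta_n\|z_{n+1}-x_n\|^2+(1-2\alpha_n)\theta_n\|d_{n+1}\|^2+\Big(1-\frac{\alpha_{n-1}\theta_{n-1}}\psi-\frac{\alpha_n\theta_n}4\Big)\frac{\|y_n-y_{n-1}\|^2}\beta.
$$

Since $\alpha_j\le\frac13$ and $\theta_j\le2$, inequality (6.1) follows. ∎

**Theorem 6.1.** *Let $h$ be convex and differentiable, let $K\ne0$, and suppose that a saddle point exists. From any starting point, the iterates $(x_n,y_n)$ of Algorithm 2 converge to the primal and dual components of a saddle point.*

*Proof.* By (6.1), $(z_n)$ and $(y_n)$ are bounded. Hence so are $(x_n)$ and $(H_n)$. The step-sizes are bounded above, since $\beta\psi\|K\|^2\tau_n^2\le1$ for $n\geq1$. Put $D_n=z_n-x_n=\psi(z_{n+1}-x_n)$. Then (6.1) also gives $\theta_n\|D_n\|^2\to0$ and $y_n-y_{n-1}\to0$.

We first show that $D_n\to0$. Otherwise $\|D_n\|\ge\delta>0$ along a subsequence, on which $\theta_n\to0$ and $\tau_n\to0$. On this subsequence the second branch is eventually selected, so

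$$
\widetilde L_n^2+\beta\psi\|K\|^2=\frac{\alpha_n\alpha_{n-1}\psi^2}{\tau_n\tau_{n-2}}\to\infty.
$$

As $(H_n)$ is bounded, $\Delta_n\to0$ along the subsequence. This contradicts $\|D_n\|\le\sqrt2\Delta_n$.

It follows that $d_n=D_{n-1}/\psi-D_n\to0$ and $\Delta_n\to0$. Uniform continuity of $\nabla h$ on compact sets then gives $H_n\to0$.

Next, for $n\ge2$, define the residual $\mathcal R_n=\|G_n\|+\frac{\sqrt\beta}2\|r_{n-1}\|$. It satisfies

$$
\tau_{n-1}\mathcal R_n\le\sqrt3\,\Delta_n.
$$

Suppose that $\mathcal R_n\ge\delta>0$ for all large $n$. Then $\tau_n\to0$, and

$$
\varepsilon_n:=\tau_{n-1}^2\big(\widetilde L_n^2+\beta\psi\|K\|^2\big)\le\frac{3\|H_n\|^2}{\delta^2}+\beta\psi\|K\|^2\tau_{n-1}^2\to0.
$$

For all large $n$, the step-size rule therefore gives

$$
\theta_n=\min\Big\{\psi\rho,\ \frac{\alpha_n\alpha_{n-1}\psi^2\theta_{n-1}}{\varepsilon_n}\Big\}\ge\min\{\psi\rho,\ 2\theta_{n-1}\}.
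$$

Thus eventually $\theta_n=\psi\rho$, that is, $\tau_n=\rho\tau_{n-1}\ge\tau_{n-1}$. This contradicts $\tau_n\to0$, so $\liminf\mathcal R_n=0$.

Choose a subsequence on which $\mathcal R_n\to0$ and $(x_n,y_{n-1})\to(\hat x,\hat y)$. Along it, $x_{n-1}\to\hat x$ and $w_{n-1}\to K\hat x$. By (6.2) and closedness of the subdifferential graphs, $(\hat x,K\hat x,\hat y)$ is a saddle point.

For this saddle point, $E_n\to0$ along the subsequence. Since $(E_n)$ is nonincreasing, the whole sequence tends to zero. Hence $y_n\to\hat y$ and $z_n\to\hat x$, and $D_n\to0$ gives $x_n\to\hat x$. ∎

**Remark 6.1.** If $h$ is locally smooth, the same proof applies to the original estimate $L_n$. Lemma 6.1 needs only $\|H_n\|\le L_n\Delta_n$, and boundedness of $(L_n)$ gives both contradictions directly. This recovers [1, Theorem 4.1] under our convention for $x_n=x_{n-1}$.

## 7 Conclusion

For a convex differentiable $h$, local smoothness is necessary and sufficient for PF-GRPDA to converge on all problems (1.1) that have a saddle point and $K\neq0$. The necessity extends to every choice of secant step-sizes, including the accelerated rules of [1]. A different local estimate removes the restriction for the non-accelerated method.

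Two questions remain open here.

- **Equality constraints.** Theorem 5.2 uses one specially chosen starting point. When $f=0$ and $g$ is the indicator of a point, which moduli of continuity give convergence from almost every starting point?
- **Acceleration.** Theorem 6.1 has a constant step-size ratio and gives no rate. We have not analysed the modified estimate together with the increasing ratios used in [1].
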